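# When Backward Elimination Misses the Smallest BIC in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang (2009) proved that the BIC with backward elimination is selection consistent for discriminant analysis, and warned that the algorithm may miss the model with the smallest BIC. We ask which model is right when this happens. For conditionally independent irrelevant variables, whose number may be almost $\sqrt n$, we show that the error probability of backward elimination obeys a bound that does not involve their number. It is consistent exactly when the penalty diverges, however slowly, whereas the exact minimizer needs a penalty of order $\log p$. When irrelevant variables are numerous and the two BIC searches disagree, the backward one is right with probability tending to one.

KEY WORDS: Backward Elimination; BIC; Discriminant Analysis; Multiplicity; Selection Consistency

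## 1. INTRODUCTION

Quadratic discriminant analysis fits a covariance matrix to every class, so irrelevant predictors are costly. A common remedy is the BIC of Raftery and Dean (2006), combined with a greedy search (Murphy et al., 2010; Maugis et al., 2011). For a fixed number $p$ of predictors, Zhang and Wang (2009) proved that backward elimination recovers the true model. They added the caution that it need not find the smallest BIC score. It is natural to ask whether this is a defect.

The usual answer comes from multiplicity. The best of $p$ independent noise variables lowers the deviance by about $2\log p$, which motivates the penalties of Foster and George (1994) and Chen and Chen (2008). In an orthogonal regression with known variance, backward elimination keeps exactly that variable to the last. The theory for quadratic discrimination with growing $p$ likewise uses large penalties. Jiang and Liu (2014) treat a stepwise search with $p=O(n^\gamma)$, $\gamma<1/2$, and a deviance threshold that is a power of $n$. Li and Liu (2019) use $\log n$ plus a multiple of $\log p$. Both allow correlated noise, and the latter allow $p>n$. A constant penalty can suffice when each variable carries a diverging number of parameters (Bai et al., 2018), but here a variable added to the true model carries only a fixed number.

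We show that in quadratic discriminant analysis the backward search escapes multiplicity. For independent noise and $p=O(n^\gamma)$, $\gamma<1/2$, the Bonferroni factor $p$ can be replaced by a fixed power of the threshold. To our knowledge, no earlier result for this problem allows an arbitrarily slow penalty with polynomially growing $p$, or shows that the greedy search makes fewer errors than the exact one.

The algorithm behaves like minimum-degree peeling of a weighted graph (Charikar, 2000; Feige and Ron, 2010). As in selective inference (Lee et al., 2016), we describe survival by truncations. The main new step is a change of variables, repeated over many scales, which shows that these truncations stay mild.

Section 2 states the results and Section 3 applies them to two examples. All proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

We observe $n$ independent copies of $(Y,X)$, where $P(Y=k)=\pi_k>0$ for $1\le k\le K$ and $K\geq 2$. Class $k$ has $n_k$ observations. Write $X=(U,V)$, where $U$ holds the $d$ variables of the true model $\mathcal S_T$ and $V$ holds the other $q=p-d$. We assume the following.

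**(C1)** The law of $(Y,U)$ is fixed, and $U$ is nonsingular normal in each class. For every $j\in\mathcal S_T$, the law of $U_j$ given the rest of $U$ and $Y=k$ depends on $k$.

**(C2)** $V=\mu+BU+\Sigma_\varepsilon^{1/2}\varepsilon$, where $\varepsilon\sim N(0,I_q)$ is independent of $(Y,U)$, the matrix $\Sigma_\varepsilon$ is diagonal and positive definite, and $\|\Sigma_\varepsilon^{-1/2}B\|$ is bounded.

**(C3)** $1\le q=O(n^\gamma)$ for some $0\le\gamma<1/2$.

Here $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may change from line to line but never depend on $n$ or $q$. All bounds are asserted for large $n$. Put
$$r=K-1,\qquad \nu_m=r(d+m+1),\qquad D_m=\nu_1+\dots+\nu_m,\qquad \Psi_\nu(x)=P(\chi^2_\nu>x).$$

### 2.2. The Criterion and the Two Searches

For a model $\mathcal S$, let $\hat\Sigma_{k(\mathcal S)}$ be the maximum likelihood covariance of $X_{(\mathcal S)}$ in class $k$. Let $\hat\Sigma_{\varepsilon(\mathcal S)}$ be the residual covariance from the pooled regression of the remaining variables on $X_{(\mathcal S)}$. The criterion is $\mathrm{Dev}(\mathcal S)+\lambda\, df(\mathcal S)$, where, up to constants,
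$$\mathrm{Dev}(\mathcal S)=\sum_k n_k\log|\hat\Sigma_{k(\mathcal S)}|+n\log|\hat\Sigma_{\varepsilon(\mathcal S)}|,\qquad df(\mathcal S)=r|\mathcal S|(|\mathcal S|+3)/2 .$$
The BIC has $\lambda=\log n$ and the AIC has $\lambda=2$. Adding $m$ variables to $\mathcal S_T$ adds $D_m$ degrees of freedom. Deleting $j$ from $\mathcal S$ raises the deviance by
$$T_j(\mathcal S)=n\log\hat\sigma_0^2-\sum_k n_k\log\hat\sigma_k^2\ \ge 0. \tag{2.1}$$
Here $\hat\sigma^2_0$ and $\hat\sigma_k^2$ are the pooled and class-$k$ mean squared residuals of $X_j$, regressed on an intercept and the rest of $\mathcal S$.

The backward algorithm starts from the full model and repeatedly deletes the variable with the smallest $T_j$, until none remains. Let $\hat{\mathcal S}$ minimize the criterion along this path. Let $\tilde{\mathcal S}$ minimize it over all models. Our results on $\tilde{\mathcal S}$ also hold for any search whose output cannot be improved by adding one variable.

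### 2.3. Main Results

Let $\Lambda_s$ be the deviance of the model of size $d$ on the path minus that of the model of size $d+s$. With overwhelming probability, it is the likelihood ratio statistic of the last $s$ surviving noise variables. Put $\kappa=(1-2\gamma)/220$.

**Theorem 1.** *Assume (C1)–(C3). For $1\le s\le\min(q,n^\kappa)$ and $1\le x\le n^\kappa$,*
$$c\,\Psi_{D_s}(x)\le P(\Lambda_s>x)\le C\,x^{11s}\,\Psi_{D_s}(x).$$

A union bound would have $\binom qs$ in place of $x^{11s}$. In particular, the statistic of the last noise variable is $O_p(1)$, although the best noise variable attains about $2\log q$.

Let $\alpha(\lambda)=\Psi_{\nu_1}(\lambda\nu_1)$. This is the nominal probability that the criterion admits one prespecified noise variable.

**Theorem 2.** *Assume (C1)–(C3) and $0<\lambda=o(n)$.*

*(i) $P(\hat{\mathcal S}=\mathcal S_T)\to1$ if and only if $\lambda\to\infty$.*

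*(ii) If $1\le\lambda=O(\log n)$, then*
$$c\,\alpha(\lambda)\le P(\hat{\mathcal S}\ne\mathcal S_T)\le C\lambda^{11}\alpha(\lambda),\qquad 
P(\tilde{\mathcal S}\ne\mathcal S_T)\ge\{1-o(1)\}\{1-e^{-cq\alpha(\lambda)}\}.$$

*(iii) For every fixed $\lambda>1$, the expected number of false positives $E|\hat{\mathcal S}\setminus\mathcal S_T|$ is bounded.*

**Corollary 1.** *For the BIC, if also $q/(\log n)^{11}\to\infty$, then*
$$P(\hat{\mathcal S}=\mathcal S_T\mid \hat{\mathcal S}\ne\tilde{\mathcal S})\to1 .$$

The intuition is as follows. While $m$ noise variables remain, each deletion statistic includes the variable's interactions with the other $m-1$. These fluctuate on the scale $\sqrt m$ and hide the variable's own chance association with $Y$. That association matters only when few candidates are left.

The results have limits. The exponent 11 is not optimized, and the constants in the proof are large. We make no claim for correlated noise, for $q$ of order $\sqrt n$ or more, or for signals that shrink with $n$.

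## 3. TWO EXAMPLES

We report no new simulations, but revisit the two designs of Zhang and Wang (2009). Both have $K=d=2$, so $\nu_1=4$ and $\alpha(\lambda)=(1+2\lambda)e^{-2\lambda}$.

Their first design has five independent noise variables. Their second contains twelve that are independent given $U$. The exact AIC minimizer can be correct only if none of these lowers the AIC when added to $\mathcal S_T$. Since $\alpha(2)\approx0.092$, its limiting rates of correct fit are at most 62% and 32%. Their Table 1 reports 78% and 57% for the AIC at $n=150$. Those figures come from only 100 replications, but they suggest that the effect is already visible in small problems.

Now let the first design have $q\approx n^{0.4}$ noise variables. The backward BIC errs with probability $n^{-2}$ up to logarithmic factors, and the exact BIC with probability at least $cn^{-1.6}$. With the penalty $\lambda=2\log\log n$ of Hannan and Quinn (1979), the probability of a correct fit tends to one for the backward search and to zero for the exact search.

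## APPENDIX

### Appendix A. Five Useful Lemmas

Put $m_*=\lfloor n^{11\kappa}\rfloor$ and $\eta=m_*^{-2}$. By (C3),
$$m_*^4(q+m_*^4)/\sqrt n\to0. \tag{A.1}$$
We write $\epsilon_n$ for any quantity bounded by $C\exp(-cm_*^2)$. Multiplying it by $q^{m_*+1}$ gives another such quantity.

We use two standard facts. First, the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Second, increasing events of independent real variables are nonnegatively correlated (Harris, 1960).

**Lemma 1.** *With probability at least $1-Ce^{-cn}$, the algorithm deletes all irrelevant variables first, and $\mathrm{Dev}(\mathcal S)-\mathrm{Dev}(\mathcal S_T)\ge cn$ for every $\mathcal S\subsetneq\mathcal S_T$.*

*Proof.* Rescale so that $\Sigma_\varepsilon=I$. For $\mathcal S\supset\mathcal S_T$, let $\tau_j(\mathcal S)$ be the population version of $T_j(\mathcal S)/n$. It vanishes for irrelevant $j$.

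Let $j$ be relevant. In class $k$, given the rest of $\mathcal S$, the variable $X_j$ is normal with some precision $\omega_k$ and affine mean $f_k$. The density of $V$ given $U$ is common to all classes. Hence $\omega_k-\omega_l$ and $\omega_kf_k-\omega_lf_l$ are the same as for $\mathcal S=\mathcal S_T$. Also $c\le\omega_k\le C$ by (C2). The pooled residual variance is
$$\sum_k\pi_k/\omega_k+\min_{f\text{ affine}}\sum_k\pi_kE\{(f_k-f)^2\mid Y=k\}.$$
If the $\omega_k$ are not all equal, strict concavity of the logarithm gives $\tau_j\ge c$. Otherwise, by (C1), some $\omega_1(f_k-f_l)$ is a fixed nonzero affine function of $U$. The classwise $L^2$ norms of affine functions of $(U,\varepsilon)$ are equivalent uniformly in $q$. So the minimum above is at least $c$, and again $\tau_j\ge c$.

Fix a small $\delta>0$. With probability $1-Ce^{-cn}$, all class proportions and all classwise sample second moments of affine functions are within a factor $1\pm\delta$ of their expectations. Then $|T_j/n-\tau_j|\le C\delta$ for all $\mathcal S\supset\mathcal S_T$ and $j\in\mathcal S$. This gives the first claim. The second follows because deletion never lowers the deviance. ∎

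For the rest of Appendix A, condition on the labels and the values of $U$. Let $\mathbb U_k$ be the class-$k$ design matrix with rows $(1,U^\top)$. Put $P_k=\mathbb U_k^\top\mathbb U_k$ and $P_0=\sum_kP_k$. Outside an event of probability $Ce^{-cn}$, we may assume that $n_k\ge cn$ and that the eigenvalues of $P_k/n$ lie in $[c,C]$.

Label the irrelevant variables $1,\dots,q$, and write $T_j(A)$ for $T_j(\mathcal S_T\cup A)$. These statistics do not change when $V$ is replaced by $\varepsilon$, so the variables are exchangeable. Ties have probability zero, being zeros of nonzero analytic functions. By Lemma 1, it suffices to study the algorithm that deletes only irrelevant variables. Denote its path by $A_q\supset\dots\supset A_0$, with $|A_m|=m$.

Let $Q$ be the law of a symmetric $m\times m$ matrix $W$ with independent entries $w_{jj}\sim\chi^2_{\nu_1}$ and $w_{ij}\sim\chi^2_r$ for $i<j$. Its row sums $R_j$ are $\chi^2_{\nu_m}$, and its total $F=\sum_{i\le j}w_{ij}$ is $\chi^2_{D_m}$. For $z\in[-\infty,\infty)^m$, write $R>z$ if $R_j>z_j$ for all $j$.

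**Lemma 2.** *There is a constant $C_0$ such that the following hold with $\theta_m=C_0m^{-1/4}$.*

*(a) Let $m\le m_*$. Suppose an event requires $R_i>z_i$ for $i\in I$, and imposes any condition on the other row sums. Raising these $z_i$ by $2\eta$ reduces its probability by a factor of at most $e$.*

*(b) If $z_j\le\nu_m+3m^{3/4}$, then lowering $z_j$ by $y\geq0$ multiplies $Q(R>z)$ by at most $e^{\theta_my}$.*

*(c) Suppose all $z_j\le\nu_m+3m^{3/4}$ and $4\theta_m<1$. If $L$ is a sum of distinct entries with $D$ degrees of freedom in all, then*
$$Q(L>x\mid R>z)\le(1-4\theta_m)^{-D/2}\,\Psi_D\{(1-4\theta_m)x\}.$$

*Proof.* For $\nu\ge2$, the hazard rate $h_\nu$ of $\chi^2_\nu$ is nondecreasing and at most $1/2$. Conditioning on all entries except $w_{ii}$, $i\in I$, bounds the factor in (a) by $e^{m\eta}\le e$.

The log density of $\chi^2_\nu$ has derivative $-(t-\nu+2)/(2t)$. For $u\ge0$, the density therefore falls by a bounded factor over the interval of length $\nu/(u+\sqrt\nu)$ starting at $\nu+u$. Hence $h_\nu(\nu+u)\le C(u+\sqrt\nu)/\nu$.

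The sum $R_j$ is independent of the proportions $w_{ij}/R_j$ and of the entries outside row $j$. Given these, the other constraints amount to a lower bound on $R_j$. The factor in (b) is thus at most $\exp\{yh_{\nu_m}(z_j)\}\le e^{\theta_my}$.

For (c), fix the entries in $L$. They contribute amounts $y_j$ to the row sums, with $\sum_jy_j\le2L$. The conditional probability of $R>z$ is at most $Q(R>z-y)$, which is at most $e^{2\theta_mL}Q(R>z)$ by (b). Integrate over $L>x$. ∎

The next lemma links the data to $Q$. Part (a) is exact, which matters because a small perturbation could change the order of deletion. The density comparison in its proof is a local form of the normal approximation to Wishart matrices (Bubeck et al., 2016).

**Lemma 3.** *There is a symmetric random matrix $(w_{ij})_{i,j\le q}$, equivariant under relabeling, with principal submatrices $W(A)$ and their row sums $R_j(A)$, such that the following holds. For each $A$ with $1\le|A|\le m_*$ there is a random element $\Omega_A$ satisfying:*

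*(a) For $S\supset A$ and $i\in S\setminus A$, the statistic $T_i(S)$ is a function of $\Omega_A$.*

*(b) There are functions $b_j(S)$ of $\Omega_A$, with $b_j(A)=0$, such that, except with probability $\epsilon_n$,*
$$|T_j(S)-R_j(A)-b_j(S)|\le\eta\quad\text{for all } j\in A\subset S.$$

*(c) For any measurable $\mathcal E$, each of $P\{(W(A),\Omega_A)\in\mathcal E\}$ and $E\,Q\{W:(W,\Omega_A)\in\mathcal E\}$ is at most twice the other plus $\epsilon_n$.*

*Proof. Step 1: the weights.* Let $\mathbb V_k$ be the $n_k\times q$ matrix of values of $\varepsilon$ in class $k$, and let $n_k'=n_k-d-1$. Put
$$g_k=P_k^{-1/2}\mathbb U_k^\top\mathbb V_k,\qquad \Xi_k=(\mathbb V_k^\top\mathbb V_k-g_k^\top g_k-n_k'I)/\sqrt{n_k'}.$$
The $g_k$ are standard normal matrices, the $\Xi_k$ are standardized Wishart matrices, and all are independent. Let $g_{kj}$ be column $j$ of $g_k$. Define
$$v_{ij}=\sum_k\Xi_{k,ij}^2-\Big(\sum_k\sqrt{n_k/n}\,\Xi_{k,ij}\Big)^2,\qquad w_{ij}=v_{ij}\quad(i\ne j),$$
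$$w_{jj}=\tfrac12v_{jj}+\sum_k|g_{kj}|^2-\Big|P_0^{-1/2}\sum_kP_k^{1/2}g_{kj}\Big|^2 .$$

Fix $A$ of size $m$, and let $\xi$ collect the $g_{kj}$ and $\Xi_{k,ij}$ with $i,j\in A$. Consider the reference law in which each $A\times A$ block $\Xi$ instead has density proportional to $\exp(-\operatorname{tr}\Xi^2/4)$. Under it, the weights are squared norms of orthogonal projections of independent standard normal vectors. The ranks are $r$ and $r+r(d+1)=\nu_1$, so $W(A)\sim Q$.

Let $\mathcal K$ be the event that all coordinates of $\xi$ are at most $m_*$ in absolute value. By Bernstein's inequality, $\mathcal K^c$ has probability $\epsilon_n$ under both laws. On $\mathcal K$ we have $\|\Xi\|\le m_*^2$, and the true log density of a block is, up to a constant,
$$\frac{n_k'-m-1}2\log\big|I+\Xi/\sqrt{n_k'}\big|-\frac{\sqrt{n_k'}}2\operatorname{tr}\Xi=-\frac14\operatorname{tr}\Xi^2+O(m_*^7/\sqrt n).$$
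Both laws give $\mathcal K$ mass $1-o(1)$, so their density ratio tends to one uniformly on $\mathcal K$. This gives (c) for any $\Omega_A$ independent of $\xi$.

*Step 2: the case $S=A$.* Let $\mathbb X_k=(\mathbb U_k,\mathbb V_{k,A})$, $H_k=\mathbb X_k^\top\mathbb X_k$, $H_0=\sum_kH_k$ and $n_0=n$. For $0\le k\le K$, put
$$H_k^\circ=\operatorname{diag}(P_k,n_kI),\qquad \Delta_k=(H_k-H_k^\circ)/n_k.$$
On $\mathcal K$, $\|\Delta_k\|\le\rho:=Cm_*^2/\sqrt n$. Let $\Delta_{k,Uj}$ be the first $d+1$ entries of the column belonging to $j$. Expanding the Schur complement gives
$$\log\hat\sigma_k^2=\Delta_{k,jj}-\tfrac12\Delta_{k,jj}^2-\sum_{i\in A\setminus j}\Delta_{k,ij}^2-n_k\Delta_{k,Uj}^\top P_k^{-1}\Delta_{k,Uj}+O(\rho^3).$$
Since $n\Delta_0=\sum_{k\ge1}n_k\Delta_k$, the linear terms cancel in (2.1). For $k\ge1$ we have $n_k\Delta_{k,Uj}=P_k^{1/2}g_{kj}$ and $\sqrt{n_k}\,\Delta_{k,ij}=\Xi_{k,ij}+O(\rho)$. Therefore
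$$T_j(A)=R_j(A)+O(m_*^6/\sqrt n). \tag{A.2}$$

*Step 3: the variables outside $A$.* Let $\mathbb Z_k=\mathbb V_{k,A^c}$, and put
$$N_k=H_k^{-1/2}\mathbb X_k^\top\mathbb Z_k,\qquad G_k=\mathbb Z_k^\top\mathbb Z_k-N_k^\top N_k.$$
Stack $N_1,\dots,N_K$ into $N$. The matrix $J=H_0^{-1/2}(H_1^{1/2},\dots,H_K^{1/2})$ has orthonormal rows. Complete it by rows $J'$, measurably in $\xi$, to an orthogonal matrix $O$. Define
$$\Omega_A=(G_1,\dots,G_K,ON).$$
Given the columns in $A$, the matrix $ON$ is standard normal, the $G_k$ are standard Wishart with $n_k'-m$ degrees of freedom, and all are independent. Thus $\Omega_A$ is independent of $\xi$.

The pooled analogue of $N_k$ is $JN$. The pooled analogue of $G_k$ is $G_0=\sum_kG_k+(J'N)^\top J'N$, a function of $\Omega_A$. For $I=S\setminus A$ and $i\in I$, the residual sums of squares in $T_i(S)$ are $1/\{(G_{k,II})^{-1}\}_{ii}$, $0\le k\le K$. This proves (a).

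*Step 4: the case $S\supsetneq A$.* For $j\in A$, block inversion of the Gram matrices gives
$$T_j(S)-T_j(A)=\sum_{k\ge1}n_k\log(1+a_k^\top\Theta_ka_k)-n\log(1+a_0^\top\Theta_0a_0). \tag{A.3}$$
Here $\Theta_k=(ON)_I(G_{k,II})^{-1}(ON)_I^\top$ is a function of $\Omega_A$, the subscript $I$ selecting columns. To define the unit vectors $a_k$, let $u_k$ be the normalized column of $H_k^{-1/2}$ belonging to $j$. Then $a_0=(u_0^\top,0)^\top$. For $k\ge1$, $a_k$ is $O$ applied to the vector with $u_k$ in block $k$ and zeros elsewhere.

Mark by $\circ$ the values obtained when every $H_k$ is replaced by $H_k^\circ$. Inversion and the square root are Lipschitz in operator norm on matrices with spectrum in $[c,C]$. So on $\mathcal K$, both $\|J-J^\circ\|$ and $|u_k-u_k^\circ|$ are $O(\rho)$. On $\mathcal K$, choose the completion $J'=(\tilde J\tilde J^\top)^{-1/2}\tilde J$, where $\tilde J=J'^\circ-J'^\circ J^\top J$. Then $\|O-O^\circ\|$ and $|a_k-a_k^\circ|$ are $O(\rho)$ as well.

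Let $b_j(S)$ be the right side of (A.3) with $a_k^\circ$ in place of $a_k$. Except with probability $\epsilon_n$, we have $\|ON\|^2\le C(q+m_*^2)$, and every $G_k$ has smallest eigenvalue at least $cn$. Then $\|\Theta_k\|\le C(q+m_*^2)/n$ for all $S$ simultaneously. The replacement therefore changes (A.3) by at most $C\rho(q+m_*^2)$. By (A.1), this error and the one in (A.2) are $o(\eta)$, which proves (b). ∎

By a union bound, we may assume that (b) holds for all $A$ at once.

To *protect* a set is to run the algorithm without ever deleting its members. Fix $A$ with $|A|=m\le m_*$. Let $S_q\supset\dots\supset S_m=A$ be the path with $A$ protected, and let $\beta_t$ be the statistic of the variable deleted from $S_t$. By Lemma 3(a), these are functions of $\Omega_A$. So are the thresholds
$$z_j^A=\max_{t>m}\{\beta_t-b_j(S_t)\},\qquad j\in A,$$
where an empty maximum is $-\infty$.

Let $A'\subset A$. By induction on the steps, the run protecting $A'$ reaches $A$ exactly when $T_j(S_t)>\beta_t$ for all $t>m$ and $j\in A\setminus A'$. In that case the two runs agree down to $A$. Hence, up to an event of probability $\epsilon_n$,
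$$\bigcap_{j\in A\setminus A'}\{R_j(A)>z_j^A+\eta\}\subset\{\text{the run protecting }A'\text{ reaches }A\}\subset\bigcap_{j\in A\setminus A'}\{R_j(A)>z_j^A-\eta\}. \tag{A.4}$$

**Lemma 4.** *Let $m\le\min(q,m_*)$. For any measurable set $\mathcal E$ of matrices,*
$$P\{W(A_m)\in\mathcal E\}\le C\sup_zQ(\mathcal E\mid R>z)+\epsilon_n.$$
*If $\mathcal E$ is increasing, then $P\{W(A_m)\in\mathcal E\}\ge cQ(\mathcal E)-\epsilon_n$.*

*Proof.* The events $\{A_m=A\}$ partition the sample space. Use (A.4) with $A'=\emptyset$, together with Lemmas 3(c) and 2(a). This shows that both sums $\sum_{|A|=m}E\,Q(R>z^A\pm\eta)$ lie in $[c,C]$. It also shows that
$$\tfrac12\sum_AE\,Q(\mathcal E,R>z^A+\eta)-\epsilon_n\le P\{W(A_m)\in\mathcal E\}\le2\sum_AE\,Q(\mathcal E,R>z^A-\eta)+\epsilon_n.$$
The upper bound follows at once, and the lower bound follows from Harris's inequality. ∎

Let $\mathcal B_m$ be the event that $R_j(A_m)>\nu_m+m^{3/4}$ for some $j\in A_m$. Take a large $M\le\min(q,m_*)$. Let $\mathcal L$ be a family of sums of distinct entries of an $M\times M$ matrix, each with $D$ degrees of freedom. A matrix with all row sums at most $\nu_M+M^{3/4}$ can satisfy $R>z$ only if every $z_j$ obeys the same bound. Lemmas 4 and 2(c) therefore give
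$$P\Big[\mathcal B_M^c,\ \max_{L\in\mathcal L}L\{W(A_M)\}>x\Big]\le C|\mathcal L|(1-4\theta_M)^{-D/2}\Psi_D\{(1-4\theta_M)x\}+\epsilon_n. \tag{A.5}$$
This bound does not involve $q$. It remains to show that $\mathcal B_M$ is unlikely, uniformly in $q$.

**Lemma 5.** *For $1\le m\le\min(q,m_*)$, we have $P(\mathcal B_m)\le C\exp(-cm^{1/10})$.*

*Proof.* We may assume that $m$ is large. Put $M=m^8$. We show that
$$P(\mathcal B_m\cap\mathcal B_M^c)\le C\exp(-cm^{1/10}), \tag{A.6}$$
where $\mathcal B_M$ is taken to be empty if $M>\min(q,m_*)$. Call this the *top case*, and note that it forces $q\le m^C$. Summing (A.6) over $m,m^8,m^{64},\dots$ proves the lemma.

*Step 1: regularity.* Call an $m\times m$ matrix *regular* if
$$\max_{i,j}w_{ij}\le m^{1/10},\qquad F\le D_m+m^{8/5},\qquad \min_iR_i\ge m/2 .$$
By Lemma 4 and Harris's inequality, $W(A_m)$ violates the third condition with probability at most $Ce^{-cm}$. For the first two, apply (A.5) to the single entries of $W(A_M)$ and to the totals of its $m\times m$ principal submatrices. Since $\theta_M=C_0m^{-2}$ and $D_m\asymp m^2$, chi-square tail bounds give
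$$P\{\mathcal B_M^c,\ W(A_m)\text{ not regular}\}\le CM^2e^{-cm^{1/10}}+CM^me^{-cm^{6/5}}+Ce^{-cm}\le Ce^{-cm^{1/10}}.$$
In the top case, Lemma 3(c) and a union bound give the same estimate with $q$ in place of $M$.

Let $\mathcal E$ be the set of regular matrices with $R_1>\nu_m+m^{3/4}$. By exchangeability, it remains to bound $q\,p_1$, where
$$p_1=P\{1\in A_m,\ W(A_m)\in\mathcal E,\ \mathcal B_M^c\}.$$

*Step 2: a change of variables.* Let $\Phi$ multiply the entries in the first row and column by $\exp(-m^{-1/2})$, and all other entries by $\exp(4m^{-7/5})$. On $\mathcal E$, a row $i\ne1$ loses at most $m^{-1/2}m^{1/10}=m^{-2/5}$ and gains at least $4m^{-7/5}(m/4)=m^{-2/5}$. So no $R_i$ with $i\ne1$ decreases, while $R_1$ decreases by at most $m^{3/5}$.

When a $\chi^2_f$ variable $w$ is scaled by $e^t$, the density ratio times the Jacobian is $\exp[\{tf-(e^t-1)w\}/2]$. For $\Phi$, twice the logarithm of this factor is
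$$\big\{(1-e^{-m^{-1/2}})R_1-m^{-1/2}\nu_m\big\}+\big\{4m^{-7/5}D_{m-1}-(e^{4m^{-7/5}}-1)(F-R_1)\big\}.$$
On $\mathcal E$ the first bracket is at least $m^{1/4}-C$. Since $F-R_1\le D_{m-1}+m^{8/5}$, the second is at least $-4m^{1/5}-C$. Hence
$$Q(\mathcal E')\le e^{-m^{1/4}/4}\,Q(\Phi\mathcal E')\quad\text{for all measurable }\mathcal E'\subset\mathcal E. \tag{A.7}$$

*Step 3: the top case.* Let $A_t'$ be the path with variable 1 protected. The sums below run over $A\ni1$ with $|A|=m$. By (A.4), Lemma 3(c), (A.7) and Lemma 2(a),
$$\begin{aligned}
p_1&\le2\sum_AE\,Q(\mathcal E,\ R_i>z_i^A-\eta\ \ \forall i\ne1)+\epsilon_n\\
&\le Ce^{-m^{1/4}/4}\sum_AE\,Q(R_i>z_i^A+\eta\ \ \forall i\ne1)+\epsilon_n\\
&\le Ce^{-m^{1/4}/4}\sum_AP(A_m'=A)+\epsilon_n .
\end{aligned} \tag{A.8}$$
The last sum equals one and $q\le m^C$, so (A.6) holds.

*Step 4: the remaining case.* Now $M\le\min(q,m_*)$, and we must recover a factor $1/q$. Let
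$$\sigma=\min_{t>M}\Big\{T_1(A_t')-\min_{i\in A'_t\setminus1}T_i(A_t')\Big\},\qquad 
\mathcal G=\{\sigma>-m,\ R_1(A_M')\le\nu_M+2M^{3/4}\},$$
with $\sigma=\infty$ if $M=q$. Variable 1 belongs to $A_M$ exactly when $\sigma>0$. Thus $\mathcal G$ says that it nearly survives to size $M$, with a moderate row sum.

For $A\ni1$ of size $m$, define two further functions of $\Omega_A$:
$$z'=\max_{t>M}\{\beta_t-b_1(S_t)\},\qquad z''=\nu_M+M^{3/4}-b_1(S_M).$$
By Lemma 3(b), the event $\{A_m=A\}\cap\mathcal B_M^c$ implies $z'-1<R_1(A)<z''+1$. We may therefore add this condition to the first line of (A.8). After applying $\Phi$, the second line carries the condition
$$z'-1-m^{3/5}<R_1<z''+1,$$
which Lemma 2(a) permits. On $\{A'_m=A\}$ this condition implies $\mathcal G$, again by Lemma 3(b). The third line thus becomes
$$p_1\le Ce^{-m^{1/4}/4}P(\mathcal G)+\epsilon_n. \tag{A.9}$$

To bound $P(\mathcal G)$, apply (A.4) to the sets $A\ni1$ of size $M$:
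$$P(\mathcal G)\le2\sum_AE\,Q\big(R_i>z_i^A-\eta\ \ \forall i\ne1,\ \ z_1^A-m-\eta<R_1\le\nu_M+2M^{3/4}\big)+\epsilon_n .$$
The inner probability vanishes unless $z_1^A+\eta\le\nu_M+3M^{3/4}$. In that case, since $\theta_Mm\le C$, Lemma 2(a) and (b) bound it by $C\,Q(R>z^A+\eta)$. By (A.4), Lemma 3(c) and exchangeability,
$$P(\mathcal G)\le C\,P(1\in A_M)+\epsilon_n=CM/q+\epsilon_n .$$
With (A.9), this gives $q\,p_1\le Cm^8e^{-m^{1/4}/4}+\epsilon_n$, which proves (A.6). ∎

### Appendix B. Proof of Theorem 1

For a set $A$ of irrelevant variables, put $\Lambda(A)=\mathrm{Dev}(\mathcal S_T)-\mathrm{Dev}(\mathcal S_T\cup A)$. By Lemma 1, $\Lambda_s=\Lambda(A_s)$ except with probability $\epsilon_n$. Add the members of $A$ one at a time and use Lemma 3(b). Except with probability $\epsilon_n$, this gives
$$|\Lambda(A)-F\{W(A)\}|\le1\quad\text{for all }|A|\le m_*.$$

Since $D_s\ge2$, the hazard bound gives $\Psi_{D_s}(x+y)\ge e^{-y/2}\Psi_{D_s}(x)$ for $y\ge0$. In particular $\Psi_{D_s}(x)\ge e^{-x/2}$, so $\epsilon_n=o\{\Psi_{D_s}(x)\}$ uniformly for $x\le n^\kappa$. The lower bound now follows from Lemma 4 with $\mathcal E=\{F>x+1\}$.

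The upper bound is trivial if $x$ is bounded or $x<D_s$, because then $\Psi_{D_s}(x)\ge c$. Otherwise, put $M=\lfloor x^{11}\rfloor$, so that $s\le M\le m_*$. If $M>q$, use Lemma 3(c) and a union bound over at most $q^s\le x^{11s}$ sets.

If $M\le q$, then $A_s$ is one of at most $M^s$ subsets of $A_M$. Apply (A.5) to their totals with threshold $x-1$, and note that $\theta_MD_s\le\theta_Mx\le C$. With Lemma 5,
$$P(\Lambda_s>x)\le CM^s\Psi_{D_s}(x)+C\exp(-cx^{11/10})+\epsilon_n\le Cx^{11s}\Psi_{D_s}(x).\qquad∎$$

### Appendix C. Proof of Theorem 2 and Corollary 1

We first bound the large models that Theorem 1 does not cover. Condition on the labels and $U$ as before. Fix $A$ of size $m\le q$ and $j\in A$, and put $u=d+m$. Given the regressors, the class residual sums of squares in $T_j(A)$ are independent $\chi^2_{n_k-u}$ variables. The pooled one is their sum plus an independent $\chi^2_{ru}$ variable (compare Jiang and Liu, 2014). For fixed $0<t<1/2$, the Dirichlet moment formula gives
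$$Ee^{tT_j(A)}=\frac{\Gamma\{(n-u)/2\}}{\Gamma\{(n-u)/2-tn\}}\prod_k\Big(\frac{n_k}n\Big)^{tn_k}\frac{\Gamma\{(n_k-u)/2-tn_k\}}{\Gamma\{(n_k-u)/2\}} .$$
By Stirling's formula, its logarithm is $-\tfrac12\nu_m\log(1-2t)+O(u^2/n)$.

The conditional law does not depend on the regressors, so the successive increments of $\Lambda(A)$ are independent. Hence, uniformly over fixed sets of size $s\le q$,
$$\log Ee^{t\Lambda(A)}=D_s\{-\tfrac12\log(1-2t)+o(1)\}.$$
Fix $\lambda_0>1$. Taking $t$ small gives $P\{\Lambda(A)\ge\lambda D_s\}\le e^{-c\lambda D_s}$ for all $\lambda\ge\lambda_0$. If $\lambda D_s>n^\kappa$, then $s\log q=o(\lambda D_s)$, because $s\le\sqrt{2D_s}$. A union bound for these $s$, with Theorem 1 for the others, yields
$$\sum_{s=1}^qs\,P(\Lambda_s\ge\lambda D_s)\le C\sum_{s\ge1}s(\lambda D_s)^{11s}\Psi_{D_s}(\lambda D_s)+Ce^{-cn^\kappa}. \tag{C.1}$$

On the event of Lemma 1, $\hat{\mathcal S}\supset\mathcal S_T$, because $\lambda=o(n)$. If it has $s\ge1$ false positives, then $\Lambda_s\ge\lambda D_s$. So the right side of (C.1) bounds both $P(\hat{\mathcal S}\ne\mathcal S_T)$ and $E|\hat{\mathcal S}\setminus\mathcal S_T|$.

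Chernoff's bound gives $\Psi_D(\lambda D)\le\exp\{-D(\lambda-1-\log\lambda)/2\}$. Since $D_s\asymp s^2$, the series in (C.1) converges for each fixed $\lambda>1$. This proves (iii).

For $\lambda$ above a large constant, the $s$th term is at most $e^{-\lambda D_s/3}\le e^{-s\lambda\nu_1/3}$. The terms with $s\ge2$ then sum to at most $Ce^{-2\lambda\nu_1/3}\le C\alpha(\lambda)$. Thus
$$P(\hat{\mathcal S}\ne\mathcal S_T)\le C\lambda^{11}\alpha(\lambda)+Ce^{-cn^\kappa}.$$
This proves sufficiency in (i). It also proves the upper bound in (ii), which is trivial for bounded $\lambda$.

Conversely, on the event of Lemma 1, $\Lambda_1>\lambda\nu_1$ implies $\hat{\mathcal S}\ne\mathcal S_T$. The lower bound of Theorem 1 gives the first inequality in (ii). Applied along a subsequence on which $\lambda$ is bounded, it gives necessity in (i).

Next, $\tilde{\mathcal S}=\mathcal S_T$ requires $\Lambda(\{j\})\le\lambda\nu_1$ for all $q$ irrelevant variables. Given the labels and $U$, these statistics are independent. By Lemma 3, each exceeds $\lambda\nu_1$ with probability at least $c\,\alpha(\lambda)$ when $\lambda=O(\log n)$. This completes (ii).

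Finally, let $\lambda=\log n$. Since $\nu_1\ge2$, we have $q\alpha(\lambda)\to0$, and (ii) gives
$$\frac{P(\hat{\mathcal S}\ne\mathcal S_T)}{P(\tilde{\mathcal S}\ne\mathcal S_T)}\le\frac{C(\log n)^{11}}q .$$
Corollary 1 follows, because $P(\hat{\mathcal S}\ne\tilde{\mathcal S})\ge P(\tilde{\mathcal S}\ne\mathcal S_T)-P(\hat{\mathcal S}\ne\mathcal S_T)$. ∎
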